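\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\LL}{{\cal L}}
\newcommand{\Ran}{{\mathscr R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE A rank formula for the simultaneous minimization of the inertias and eigenvalues of a quadratic matrix-valued function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.}
Let $\phi(Y)=(Y+C)M(Y+C)^*+D$ be bounded below, where $Y$ runs over a linear space $\LL$ of matrices, for instance $Y=\sum A_iX_iB_i$. The minimal positive inertias of the shifts $\phi(Y)-\tau I$ are usually attained at different $Y$. We determine, for every $\LL$, how close a single $Y$ can come to all of them. One $Y$ has positive inertia at most $\pi_j$ at every shift where the minimum is $j$. Here $\pi_j$ is the maximal controllability rank of a pair $(YZ,U)$ with $Y\in\LL$, $Z$ in the annihilator of $\LL$, and $U$ having $j$ columns. None of the numbers $\pi_j$ can be lowered. The best approximation factor is therefore the largest degree of the minimal polynomial of $YZ$. It is at most $2$ for $Y=AXB$, and it stays bounded when entries are replaced by blocks exactly when $\LL$ is given by terms with nested ranges. For nested terms we also prove a simultaneous bound for arbitrary Hermitian $M$.}

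\section{Introduction}

Let $\LL$ be a complex linear subspace of $\C^{n\times q}$. This paper concerns the function
\begin{equation}\label{phi}
\phi(Y)=(Y+C)M(Y+C)^*+D,\qquad Y\in\LL,
\end{equation}
where $C\in\C^{n\times q}$, $M\in\C^q_{\rm H}$ and $D\in\C^n_{\rm H}$ are given. Both multiple quadratic functions of Tian \cite{Tian} have this form with
\begin{equation}\label{terms}
\LL=\{A_1X_1B_1+\cdots+A_kX_kB_k : X_1,\ldots,X_k\ \mbox{arbitrary}\},
\end{equation}
and so do the functions with a repeated variable listed at the end of that paper.

For $k=1$, Tian solved two kinds of minimization problem. He gave a formula for the minimal inertias of $\phi$, and he characterized the existence of a minimizer in the L\"owner partial ordering. A L\"owner minimizer minimizes all eigenvalues of $\phi(Y)$ at once, but it seldom exists. The inertia formula, applied with $D-\tau I$ in place of $D$, always gives the infimum of each eigenvalue, but the optimal $Y$ depends on $\tau$. We ask what lies between these results: {\em how nearly can one $Y$ attain the minimal inertias for all shifts of $D$?} We answer this exactly for every $\LL$, including the spaces for which no formula for the individual minima is known.

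The closest earlier work concerns matrix completions, mostly with $M=I$ and $D=0$. The theorems of Parrott \cite{Par} and Arveson \cite{Arv} give the least spectral norm for block triangular patterns, and Gohberg, Rodman, Shalom and Woerdeman \cite{GRSW} bound individual eigenvalues and singular values. Kaftal, Larson and Weiss \cite{KLW} and Pisier \cite{Pis} construct triangular approximants that are good in more than one Schatten norm. Lexicographic minimization of singular values is studied in \cite{Woe} for triangular patterns and in \cite{Zie,GG} for general subspaces. Approximants that are optimal for all unitarily invariant norms are discussed in \cite{NP}.

Nearest in spirit is the inequality of Peller and Young \cite{PY}, which bounds the superoptimal singular values of a matrix function by the singular values of its Hankel operator. For triangular patterns with $M=I$ and $D=0$, an upper bound of our type can be extracted from it by encoding the partial matrix as a trigonometric polynomial, and we claim no novelty for that special case. To our knowledge, the bound for arbitrary $\LL$, its optimality for each $\LL$, and the resulting characterization of nested spaces are new. Our proofs do not use function theory.

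Throughout this paper,
\begin{enumerate}
\item[] $r(A)$, $\Ran(A)$ and $A^\dag$ are the rank, range and Moore--Penrose inverse of $A$, and $E_A=I-AA^\dag$;
\item[] $\C^n_{\rm H}$ is the set of $n\times n$ Hermitian matrices, and $\succcurlyeq$ is the L\"owner ordering;
\item[] $\lambda_1(H)\geqslant\cdots\geqslant\lambda_n(H)$ are the eigenvalues of $H\in\C^n_{\rm H}$, and $i_+(H)$, $i_-(H)$ count the positive and the negative ones;
\item[] $\zeta(S)$ is the number of nonzero eigenvalues of a square matrix $S$, counted with algebraic multiplicity;
\item[] $\LL^\perp=\{Z\in\C^{q\times n}:\tr(YZ)=0\mbox{ for all }Y\in\LL\}$ is the annihilator of $\LL$. Thus $\LL^{\perp\perp}=\LL$, and for (\ref{terms}) we have $\LL^\perp=\{Z:B_iZA_i=0,\ i=1,\ldots,k\}$.
\end{enumerate}

\section{Problem formulation}

The function $\phi$ is {\em convex} if $YMY^*\succcurlyeq0$ for all $Y\in\LL$; this is equivalent to convexity in the L\"owner ordering. It is {\em bounded below} if $\phi(Y)\succcurlyeq-cI_n$ for some $c$ and all $Y\in\LL$. A function that is bounded below is convex, because $t^{-2}\phi(tY)\to YMY^*$ as $t\to\infty$. Put
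$$
\nu(\tau)=\min_{Y\in\LL}i_+[\phi(Y)-\tau I_n],\qquad \mu_l=\inf_{Y\in\LL}\lambda_l[\phi(Y)].
$$
The different minima can conflict even in the smallest case. The one-term function
$$
\phi(x)=\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^*+\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad x\in\C,
$$
has determinant $1$. Its first eigenvalue is least exactly where its second eigenvalue is greatest. (The example also shows that consistency of equation (6.6) of \cite{Tian} must be added to the conditions for a L\"owner minimizer in Theorem 6.1(c) there.)

\begin{problem}\label{P1}
{\rm Call a nondecreasing function $f:\{0,\ldots,n\}\to\{0,\ldots,n\}$ with $f(0)=0$ {\em admissible} for $\LL$ if every function (\ref{phi}) on $\LL$ that is bounded below has a point $\widehat Y\in\LL$ with
$$
i_+[\phi(\widehat Y)-\tau I_n]\leqslant f(\nu(\tau))\quad\mbox{for all real }\tau.
$$
Determine all admissible functions, and the least constant $\alpha$ for which the bound $\alpha\,\nu(\tau)$ can be guaranteed.}
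\end{problem}

\begin{problem}\label{P2}
{\rm Determine the spaces $\LL$ for which $\alpha=1$, and those for which $\alpha$ stays bounded when $\LL$ is replaced by $\LL\otimes\C^{d\times d}$, $d=1,2,\ldots$.}
\end{problem}

\begin{problem}\label{P3}
{\rm Find a simultaneous bound for $\LL=\{AXB\}$ when $M$ is an arbitrary Hermitian matrix.}
\end{problem}

The answers involve the numbers $\pi_0(\LL)=0$ and, for $1\leqslant j\leqslant n$,
\begin{equation}\label{pi}
\pi_j(\LL)=\max_{Y\in\LL,\ Z\in\LL^\perp,\ U\in\C^{n\times j}}
r\big[\,U,\ YZU,\ (YZ)^2U,\ \ldots,\ (YZ)^{n-1}U\,\big].
\end{equation}
The maximum is attained at generic $Y,Z,U$. Clearly $\pi_j$ is nondecreasing in $j$ and $j\leqslant\pi_j\leqslant\min\{n,j\pi_1\}$. The number $\pi_1$ is the largest degree of the minimal polynomial of a product $YZ$.

\section{Preliminary results}

We use the following classical facts.

\begin{lemma}\label{Lclass}
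\begin{enumerate}
\item[{\rm(a)}] {\rm(Rellich; see \cite{Kato})} A Hermitian matrix that depends analytically on a real parameter has eigenvalues and an orthonormal basis of eigenvectors that depend analytically on it.
\item[{\rm(b)}] {\rm(Pole assignment \cite{Won})} Let $S\in\C^{n\times n}$, $U\in\C^{n\times j}$ and ${\cal K}=\Ran[U,SU,\ldots,S^{n-1}U]$. For every $W\in\C^{j\times n}$, the space ${\cal K}$ is invariant under $S+UW$, and the map induced on $\C^n/{\cal K}$ is independent of $W$. The eigenvalues of $S+UW$ on ${\cal K}$ can be prescribed arbitrarily by the choice of $W$.
\item[{\rm(c)}] {\rm(Levitzki; see \cite{RR})} In an algebra of nilpotent $n\times n$ matrices, every product of $n$ elements is zero.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Ltrace}
Let $S(t)$ and $P(t)$ be differentiable, with $P^2=P$ and $PS=SP$. Then $\frac{d}{dt}\tr(PS)=\tr(P\dot S)$.
\end{lemma}

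\pf From $\dot P=\dot PP+P\dot P$ we get $P\dot PP=0$. Hence $\tr(\dot PS)=2\tr(P\dot PPS)=0$. \epf

The next lemma is the reason why our upper and lower bounds agree.

\begin{lemma}\label{Lgen}
There is a dense subset of $\LL\times\LL^\perp$ on which every nonzero eigenvalue of $YZ$ has geometric multiplicity one.
\end{lemma}

\pf Write $S=YZ$. The number of distinct eigenvalues of $S$ is the rank of $[\tr S^{a+b}]_{a,b=0}^{n-1}$. Let ${\cal O}$ be the set of pairs $(Y,Z)$ at which both this rank and the rank of the map $\Gamma\mapsto S\Gamma-\Gamma S$ are maximal. It is open and dense.

Suppose that at some $(Y,Z)\in{\cal O}$ an eigenvalue $\sigma\ne0$ of $S$ has two Jordan blocks, of sizes $a_1$ and $a_2$. Let $P_1,P_2$ be the projectors onto these blocks in a Jordan basis. Fix $Y'\in\LL$ and $Z'\in\LL^\perp$, and put $S(t)=(Y+tY')(Z+tZ')$ for small real $t$.

The commutant of $S(t)$ has constant dimension. Projecting $P_i$ orthogonally onto it therefore gives a smooth matrix $\Gamma_i(t)$ with $\Gamma_i(0)=P_i$. Let $P_i(t)$ be the spectral projector of $\Gamma_i(t)$ for its eigenvalues near $1$. It is smooth, has rank $a_i$, commutes with $S(t)$, and equals $P_i$ at $t=0$. The eigenvalues of $S(t)$ on $\Ran[P_i(t)]$ are near $\sigma$. Since the number of distinct eigenvalues cannot increase, $S(t)$ has only one eigenvalue near $\sigma$. Hence
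$$
a_1^{-1}\tr[P_1(t)S(t)]=a_2^{-1}\tr[P_2(t)S(t)].
$$
Put $\Gamma=a_1^{-1}P_1-a_2^{-1}P_2$. Lemma \ref{Ltrace} gives
$$
\tr[\Gamma(Y'Z+YZ')]=0\quad\mbox{for all }Y'\in\LL,\ Z'\in\LL^\perp.
$$
Taking $Z'=0$ shows that $Z\Gamma\in\LL^\perp$. We may then take $Y'=0$ and $Z'=Z\Gamma$, which gives $0=\tr(S\Gamma^2)=\sigma(a_1^{-1}+a_2^{-1})$. This is a contradiction. \epf

\begin{lemma}\label{Lzeta}
For $1\leqslant j\leqslant n$,
\begin{equation}\label{zeta}
\pi_j=\max\{\zeta(YZ+R):\ Y\in\LL,\ Z\in\LL^\perp,\ R\in\C^{n\times n},\ r(R)\leqslant j\}.
\end{equation}
The maximum is attained at a triple for which $S=YZ+R$ is similar to ${\rm diag}(1,2,\ldots,\pi_j,0,\ldots,0)$ and $\ker S\subseteq\ker Z$.
\end{lemma}

\pf Let $m$ be the right side of (\ref{zeta}). Lemma \ref{Lclass}(b) gives $m\geqslant\pi_j$.

Conversely, let $\zeta(YZ+UW)=m$ with $U\in\C^{n\times j}$. Small perturbations do not decrease $\zeta$, so we may assume that $(Y,Z)$ is as in Lemma \ref{Lgen}. Up to scalars, $YZ$ then has finitely many left eigenvectors $w$ belonging to nonzero eigenvalues. After perturbing $U$ we have $wU\neq0$ for all of them. Let ${\cal K}=\Ran[U,YZU,\ldots,(YZ)^{n-1}U]$. The map induced by $YZ$ on $\C^n/{\cal K}$ is nilpotent, since a nonzero eigenvalue of it would yield such a $w$ with $wU=0$. By Lemma \ref{Lclass}(b), $m\leqslant\dim{\cal K}\leqslant\pi_j$. This proves (\ref{zeta}) and $\dim{\cal K}=m$.

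Now choose a new $W$ such that, with $R=UW$, the nonzero eigenvalues of $S=YZ+R$ are $1,\ldots,m$. For $Y'\in\LL$ and small $t$, the matrix $S(t)=S+tY'Z$ has $m$ eigenvalues near these. By the maximality of $m$, its other eigenvalues are zero. Its spectral projector $Q(t)$ for the eigenvalue $0$ is therefore smooth, and $\tr[Q(t)S(t)]=0$. Put $Q=Q(0)$. Lemma \ref{Ltrace} gives $\tr(Y'ZQ)=0$, so $ZQ\in\LL^\perp$. Replace $Z$ by $Z(I-Q)$ and $R$ by $R(I-Q)$. Then $S$ becomes $S(I-Q)$, whose kernel is $\Ran(Q)$, and all the assertions hold. \epf

The last lemma is a first-order condition of the kind used in eigenvalue optimization, for example in \cite{OW}. What matters here is the lower bound on the rank of the multiplier.

\begin{lemma}\label{Lmult}
Let $Y_0$ be a local minimizer on $\LL$ of $F(Y)=g(\lambda_1[\phi(Y)],\ldots,\lambda_m[\phi(Y)])$, where $g$ is continuously differentiable with positive partial derivatives. Put $K=M(Y_0+C)^*$. Then there is a $G\succcurlyeq0$ such that
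$$
r(G)\geqslant m,\qquad KG\in\LL^\perp,\qquad v^*\phi(Y_0)v\geqslant\lambda_m[\phi(Y_0)]\,v^*v\ \mbox{ for all }v\in\Ran(G).
$$
\end{lemma}

\pf Let $w_1,\ldots,w_m>0$ be the partial derivatives of $g$ at the minimizer. Let ${\cal G}$ be the compact set of all matrices $\sum_{l=1}^mw_lu_lu_l^*$, where the $u_l$ are orthonormal and $\phi(Y_0)u_l=\lambda_l[\phi(Y_0)]u_l$.

Fix $Y\in\LL$ and apply Lemma \ref{Lclass}(a) to $\phi(Y_0+tY)$. Number the analytic eigenvalues so that they are in decreasing order for small $t\geqslant0$. If $u_l$ are the corresponding eigenvectors at $t=0$, the derivatives of the eigenvalues there are $u_l^*(YK+K^*Y^*)u_l$. The right derivative of $F(Y_0+tY)$ is nonnegative, so ${\rm Re}\tr(YKG)\geqslant0$ for some $G\in{\cal G}$.

Consider the real functionals $Y\mapsto{\rm Re}\tr(YKG)$ on $\LL$, with $G$ in the convex hull of ${\cal G}$. They form a compact convex set, which by the last inequality cannot be strictly separated from zero. So one of them is zero. For this $G$ we have $KG\in\LL^\perp$, because $\LL$ is a complex space. As a convex combination of positive semi-definite matrices of rank $m$, it has rank at least $m$. Its range lies in the span of the eigenvectors of $\phi(Y_0)$ whose eigenvalues are at least $\lambda_m[\phi(Y_0)]$. \epf

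\section{Main results}

We first construct a point that is good for all eigenvalues.

\begin{theorem}\label{Tup}
Let $\phi$ be as in {\rm(\ref{phi})}, and let $\pi_j=\pi_j(\LL)$.
\begin{enumerate}
\item[{\rm(a)}] Suppose that $\phi$ is convex, and let $\tau_j>\mu_{j+1}$ be real numbers, $0\leqslant j<n$. Then some $\widehat Y\in\LL$ satisfies $\lambda_{\pi_j+1}[\phi(\widehat Y)]<\tau_j$ for all $j$ with $\pi_j<n$.
\item[{\rm(b)}] Suppose that $\phi$ is bounded below. Then some $\widehat Y\in\LL$ satisfies
\begin{equation}\label{eig}
\lambda_{\pi_j+1}[\phi(\widehat Y)]\leqslant\inf_{Y\in\LL}\lambda_{j+1}[\phi(Y)]\quad\mbox{for all $j$ with }\pi_j<n,
\end{equation}
and consequently
\begin{equation}\label{in}
i_+[\phi(\widehat Y)-\tau I_n]\leqslant\pi_{\nu(\tau)}\leqslant\pi_1\,\nu(\tau)\quad\mbox{for all real }\tau.
\end{equation}
\end{enumerate}
\end{theorem}

\pf (a) Replacing $\tau_j$ by $\min_{i\leqslant j}\tau_i$, we may assume that the $\tau_j$ are nonincreasing. Replacing $M$ by $M+\varepsilon I$ increases $\phi$, keeps it convex, and for small $\varepsilon>0$ preserves the inequalities $\tau_j>\mu_{j+1}$. So we may also assume that $\tr\phi(Y)\to\infty$ as $\|Y\|\to\infty$.

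For $1\leqslant l\leqslant n$, put $j(l)=\max\{j:\pi_j<l\}$ and $\theta_l=\tau_{j(l)}$. Define the bounded open sets
$$
\Omega_m=\{Y\in\LL:\ \lambda_l[\phi(Y)]<\theta_l\mbox{ for }l=1,\ldots,m\},\qquad m=1,\ldots,n.
$$
Since $j(\pi_j+1)\geqslant j$, any point of $\Omega_n$ proves (a). We show by induction that each $\Omega_m$ is nonempty.

For $m\leqslant\pi_1$ we have $\Omega_m=\{Y:\lambda_1[\phi(Y)]<\tau_0\}\neq\emptyset$. Let $m>\pi_1$, suppose that $\Omega_{m-1}\neq\emptyset$, and put $j=j(m)\geqslant1$. The function
$$
F(Y)=\lambda_m[\phi(Y)]+\sum_{l=1}^{m-1}\frac1{\theta_l-\lambda_l[\phi(Y)]}
$$
tends to $+\infty$ at the boundary of $\Omega_{m-1}$, so it has a minimizer $Y_0\in\Omega_{m-1}$. Put $\lambda=\lambda_m[\phi(Y_0)]$. It suffices to prove $\lambda\leqslant\mu_{j+1}$, for then $Y_0\in\Omega_m$.

Suppose instead that $\lambda_{j+1}[\phi(Y_0+Y)]<\lambda$ for some $Y\in\LL$. Take $K$ and $G$ from Lemma \ref{Lmult}, and put $Z=KG\in\LL^\perp$. Write $G=VV^*$, where $V$ has full column rank $m'\geqslant m$. If $V^*YKVx=0$, then convexity gives, for $v=Vx$,
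$$
v^*\phi(Y_0+Y)v=v^*\phi(Y_0)v+2\,{\rm Re}\,(v^*YKv)+v^*YMY^*v\geqslant\lambda\,v^*v.
$$
By the Courant--Fischer theorem, $V^*YKV$ has nullity at most $j$. Hence $V^*YKV+R_0$ is nonsingular for some $R_0$ of rank at most $j$. Put $R=(V^*)^\dag R_0V^*$. Then
$$
YZ+R=\big(YKV+(V^*)^\dag R_0\big)V^*
$$
has the same nonzero eigenvalues as $V^*YKV+R_0$. Thus $\zeta(YZ+R)=m'\geqslant m>\pi_j$, contrary to Lemma \ref{Lzeta}.

(b) The Hermitian form $\tr(Y_1MY_2^*)$ is positive semi-definite on $\LL$. Let $\LL_0$ be its null space and $\LL_1$ a complement. For $Y\in\LL_0$ we have $YMY^*=0$, so $\phi(Y_0+tY)$ is affine in the real variable $t$. Being bounded below, it is constant. Hence $\phi$ depends only on the component in $\LL_1$, and $\tr\phi(Y)\to\infty$ as $\|Y\|\to\infty$ in $\LL_1$.

Apply (a) with $\tau_j=\mu_{j+1}+1/p$ for $p=1,2,\ldots$, choosing the solutions in $\LL_1$. Their largest eigenvalues are below $\mu_1+1$, so they form a bounded sequence. Any limit point satisfies (\ref{eig}). Finally, let $\nu(\tau)=j$. If $\pi_j<n$, then $\mu_{j+1}\leqslant\tau$ and (\ref{eig}) gives (\ref{in}). If $\pi_j=n$, then (\ref{in}) is trivial. \epf

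The numbers $\pi_j$ cannot be lowered for any $\LL$, even if only two shifts are considered.

\begin{theorem}\label{Tlow}
Let $\LL$ be given, and let $1\leqslant j<n$. There exist $C$, $D$ and $\delta>0$ such that the function $\phi(Y)=(Y+C)(Y+C)^*+D$ on $\LL$ has $\nu(0)=0$ and $\nu(-\delta)\leqslant j$, while
$$
i_+[\phi(Y)]=0\quad\Longrightarrow\quad i_+[\phi(Y)+\delta I_n]\geqslant\pi_j.
$$
\end{theorem}

\pf Put $m=\pi_j$. By Lemma \ref{Lzeta} there are $Y_1\in\LL$, $Z\in\LL^\perp$ and $R$ of rank at most $j$ such that
$$
S=Y_1Z+R=T\Lambda T^{-1},\qquad\Lambda={\rm diag}(1,\ldots,m,0,\ldots,0),\qquad\ker S\subseteq\ker Z.
$$
Put $H=TT^*\succ0$ and $G=(T^{-1})^*\Lambda T^{-1}\succcurlyeq0$. Then $S=HG$, $r(G)=m$ and $ZG^\dag G=Z$. Define $C=(ZG^\dag)^*$ and $D=-CC^*-E_G$, so that
$$
\phi(Y)=YY^*+YC^*+CY^*-E_G,\qquad C^*G=Z.
$$
Since $\phi(0)=-E_G$, we have $\nu(0)=0$. For all $Y\in\LL$,
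$$
\tr[\phi(Y)G]=\tr(Y^*GY)+2\,{\rm Re}\tr(YZ)=\tr(Y^*GY)\geqslant0.
$$
So $\phi(Y)\preccurlyeq0$ forces $\phi(Y)G=0$. Then $\phi(Y)$ has nullity at least $m$, and $i_+[\phi(Y)+\delta I_n]\geqslant m$ for every $\delta>0$.

It remains to choose $\delta$. The space ${\cal V}=\Ran(G)\cap\ker(RG^\dag)$ has dimension at least $m-j$. For $v\in{\cal V}$,
$$
Y_1C^*v=(S-R)G^\dag v=HGG^\dag v=Hv.
$$
The compression of $\phi(-tY_1)$ to ${\cal V}\oplus\ker G$ therefore has the form
$$
\begin{bmatrix}-2tH_0+O(t^2)&O(t)\\O(t)&-I+O(t)\end{bmatrix},
$$
where $H_0\succ0$ is the compression of $H$ to ${\cal V}$. For small $t>0$ this matrix is negative definite, and its order is at least $n-j$. Thus $\delta=-\lambda_{j+1}[\phi(-tY_1)]$ is positive, and $\nu(-\delta)\leqslant j$. \epf

Together the two theorems solve Problem \ref{P1}.

\begin{corollary}\label{Cmain}
A nondecreasing $f$ with $f(0)=0$ is admissible for $\LL$ if and only if $f(j)\geqslant\pi_j(\LL)$ for all $j$. The least constant $\alpha$ is
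$$
\alpha=\pi_1(\LL)=\max_{Y\in\LL,\ Z\in\LL^\perp}\deg\,(\mbox{minimal polynomial of }YZ).
$$
\end{corollary}

\pf Sufficiency is (\ref{in}). For $1\leqslant j<n$, Theorem \ref{Tlow} gives $\pi_j\leqslant f(\nu(-\delta))\leqslant f(j)$. Very negative $\tau$ give $f(n)=n$. The same arguments with $j=1$ give $\alpha\geqslant\pi_1$. \epf

\section{The numbers $\pi_j$ for multiple quadratic matrix-valued functions}

Call $\LL$ {\em nested with $k$ terms} if it has the form (\ref{terms}) with $\Ran(A_1)\supseteq\cdots\supseteq\Ran(A_k)$. The nested spaces are the finite-dimensional bimodules over nest algebras.

\begin{theorem}\label{Tval}
The following hold.
\begin{enumerate}
\item[{\rm(a)}] $\pi_1(\LL)=1$ if and only if $\LL=\{XB\}$ for some $B$.
\item[{\rm(b)}] If $\LL=\{AXB\}$ and $\kappa=\min\{r(A),\ r(B),\ n-r(A)\}$, then
$$
\pi_j(\LL)=\min\{n,\ 2j,\ j+\kappa\}.
$$
\item[{\rm(c)}] If $\LL$ is nested with $k$ terms, then $\pi_1(\LL\otimes\C^{d\times d})\leqslant k+1$ for all $d$. For each $k$ the bound is attained.
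\item[{\rm(d)}] If $\LL$ is not nested, then $\pi_1(\LL\otimes\C^{d\times d})\geqslant d$ for all $d$.
\end{enumerate}
\end{theorem}

\pf (a) If $\pi_1=1$, each $YZ$ is a scalar matrix of trace zero, so $YZ=0$. Let the rows of $B$ span the rows of all $Y\in\LL$. Then $BZ=0$ for all $Z\in\LL^\perp$, whence $\LL\subseteq\{XB\}\subseteq\LL^{\perp\perp}=\LL$. Conversely, $\LL=\{XB\}$ gives $BZ=0$ and $YZ=0$.

(b) Since $BZA=0$, the matrix $S=AXBZ$ satisfies $SA=0$, $S^2=0$ and $r(S)\leqslant\kappa$. This gives the upper bound. Choose $S_1\in\C^{n\times\kappa}$ and $S_2\in\C^{\kappa\times n}$ of rank $\kappa$ with $\Ran(S_1)\subseteq\Ran(A)$ and $S_2A=0$. Choose $L_1,L_2$ with $L_1BL_2=I_\kappa$. Then $Y=S_1L_1B\in\LL$ and $Z=L_2S_2\in\LL^\perp$. The nilpotent matrix $YZ=S_1S_2$ has $\kappa$ Jordan blocks of size $2$ and $n-2\kappa$ of size $1$. Let the columns of $U$ generate the $j$ largest blocks, or all of them if there are fewer than $j$.

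(c) The space $\LL\otimes\C^{d\times d}$ is again nested with $k$ terms, so we may take $d=1$. For $Z\in\LL^\perp$ we have $B_iZA_l=0$ whenever $l\geqslant i$. A nonzero term in the expansion of $(YZ)^{k+1}$ would need $k+1$ strictly decreasing indices. Hence $(YZ)^{k+1}=0$. For equality, take the strictly upper triangular matrices of order $k+1$, with $Y$ a Jordan block and $Z=I$.

(d) Suppose first that $\tr(Y_1Z_1Y_2Z_2)=0$ for all $Y_i\in\LL$ and $Z_i\in\LL^\perp$. We show that $\LL$ is then nested. We have $Y_1Z_1Y_2\in\LL$, so the span of the products $YZ$ is an algebra. All its elements have trace zero, and hence are nilpotent. Define decreasing subspaces by ${\cal U}_0=\C^n$, ${\cal V}_{-1}=\C^q$ and
$$
{\cal V}_i={\rm span}\,(\LL^\perp{\cal U}_i),\qquad{\cal U}_{i+1}={\rm span}\,(\LL{\cal V}_i)\qquad(i\geqslant0).
$$
By Lemma \ref{Lclass}(c), ${\cal U}_n=0$ and ${\cal V}_n=0$. The space ${\cal B}=\{Y:Y{\cal V}_{i-1}\subseteq{\cal U}_i\mbox{ for all }i\geqslant0\}$ contains $\LL$. If $Y\in{\cal B}$ and $Z\in\LL^\perp$, then $YZ\,{\cal U}_i\subseteq{\cal U}_{i+1}$, so $\tr(YZ)=0$. Thus ${\cal B}=\LL$. Finally, ${\cal B}=\{\sum_{i=0}^nA_iX_iB_i\}$, where $A_i$ and $B_i$ are the orthogonal projectors onto ${\cal U}_i$ and ${\cal V}_{i-1}\ominus{\cal V}_i$. So $\LL$ is nested.

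If $\LL$ is not nested, some product $Y_1Z_1Y_2Z_2$ therefore has an eigenvalue $\sigma^2\neq0$. Put
$$
Y=\begin{bmatrix}Y_1&0\\0&Y_2\end{bmatrix},\qquad Z=\begin{bmatrix}0&Z_1\\Z_2&0\end{bmatrix}.
$$
Then $YZ$ has the eigenvalues $\pm\sigma$. Form the direct sums $Y\oplus2Y\oplus\cdots\oplus\lfloor d/2\rfloor Y$ and $Z\oplus\cdots\oplus Z$, adding a zero block to each if $d$ is odd. They lie in $\LL\otimes\C^{d\times d}$ and in its annihilator $\LL^\perp\otimes\C^{d\times d}$. Their product has at least $d$ distinct eigenvalues. \epf

This solves Problem \ref{P2}. Two terms already suffice for the worst possible behavior. For $\LL=\{{\rm diag}(X_1,X_2)\}$ with blocks of order $d$, the matrix $YZ$ is an arbitrary block antidiagonal matrix, so $\pi_1=2d=n$.

For partially specified matrices the formula becomes combinatorial. A {\em transversal} of a square array is a set of positions meeting each row and each column once.

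\begin{corollary}
Let $\LL$ consist of the matrices supported on a given set of positions. Call these positions free and the others specified. Append $j$ columns whose positions count as both free and specified. Then $\pi_j$ is the largest order of a square subarray that has both a free transversal and a specified transversal.
\end{corollary}

\pf By Lemma \ref{Lzeta}, $\pi_j$ is the generic degree in $t$ of $\det(I_n+t\widetilde Y\widetilde Z)$, where $\widetilde Y=[Y,U]$, $\widetilde Z=\left[\begin{smallmatrix}Z\\W\end{smallmatrix}\right]$, $U\in\C^{n\times j}$ and $W\in\C^{j\times n}$. The nonzero entries of $\widetilde Y$ and $\widetilde Z^{T}$ are independent indeterminates, placed at the free and at the specified positions respectively. By the Cauchy--Binet formula, the coefficient of $t^m$ is $\sum_{|I|=|J|=m}\det\widetilde Y_{I,J}\det\widetilde Z_{J,I}$. Each monomial in it determines its two transversals, so there is no cancellation. \epf

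\section{Nested functions with an arbitrary Hermitian $M$}

We now drop convexity and solve Problem \ref{P3} for any number of nested terms. For Hermitian forms $h_1,\ldots,h_s$ and a subspace ${\cal K}$, write $\delta_t({\cal K})=\dim{\cal K}-i_-(h_t|_{\cal K})$. A subspace is {\em negative} for $h$ if $h$ is negative definite on it. Recall that every negative subspace of ${\cal V}$ lies in one of the maximal dimension $i_-(h|_{\cal V})$.

\begin{lemma}\label{Lflag}
Let $h_1\succcurlyeq\cdots\succcurlyeq h_s$ be Hermitian forms on a finite-dimensional space ${\cal V}$. Let ${\cal K}\subseteq{\cal V}$ and $\dim{\cal K}\leqslant e\leqslant\dim{\cal V}$. Then there is a subspace ${\cal G}\supseteq{\cal K}$ of dimension $e$ with
$$
\delta_t({\cal G})\leqslant\delta_t({\cal K})+\max\{0,\ e-i_-(h_t)\},\qquad t=1,\ldots,s.
$$
\end{lemma}

\pf A subspace that is negative for $h_t$ is negative for $h_{t+1}$. So we can choose ${\cal W}_1\subseteq\cdots\subseteq{\cal W}_s$ with ${\cal W}_t$ maximal negative for $h_t$ in ${\cal K}$. Let ${\cal W}_t'$ be the $h_{t+1}$-orthogonal complement of ${\cal W}_t$ in ${\cal W}_{t+1}$. Put ${\cal V}_s={\cal V}$, and for $t<s$ let ${\cal V}_t$ be the $h_{t+1}$-orthogonal complement of ${\cal W}_t'$ in ${\cal V}_{t+1}$. Then ${\cal W}_t\subseteq{\cal V}_t$, and ${\cal V}_t$ has codimension $\dim{\cal W}_s-\dim{\cal W}_t\leqslant\delta_t({\cal K})$.

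Choose successively subspaces ${\cal T}_t$, maximal negative for $h_t$ in ${\cal V}_t$, with ${\cal T}_1\supseteq{\cal W}_1$ and ${\cal T}_{t+1}\supseteq{\cal T}_t\oplus{\cal W}_t'$. This is possible because the last sum is $h_{t+1}$-orthogonal, and hence negative for $h_{t+1}$. We have $\dim{\cal T}_t\geqslant i_-(h_t)-\delta_t({\cal K})$. Since ${\cal T}_t\supseteq{\cal W}_t$, the codimension of ${\cal T}_t$ in ${\cal K}+{\cal T}_t$ is at most $\delta_t({\cal K})$.

Let ${\cal G}$ be the $e$-dimensional member of a complete flag through ${\cal K}\subseteq{\cal K}+{\cal T}_1\subseteq\cdots\subseteq{\cal K}+{\cal T}_s$. If ${\cal G}\subseteq{\cal K}+{\cal T}_t$, the negative subspace ${\cal G}\cap{\cal T}_t$ shows that $\delta_t({\cal G})\leqslant\delta_t({\cal K})$. Otherwise ${\cal G}\supseteq{\cal T}_t$, and $\delta_t({\cal G})\leqslant e-i_-(h_t)+\delta_t({\cal K})$. \epf

\begin{theorem}\label{Tind}
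Let $\LL$ be nested with $k$ terms, and let $M$ be any Hermitian matrix. For $i=0,\ldots,k$, put ${\bf B}_i^*=[B_1^*,\ldots,B_i^*]$ and
$$
N_i(\tau)=\begin{bmatrix}D-\tau I_n+CMC^*&CM{\bf B}_i^*&A_{i+1}\\{\bf B}_iMC^*&{\bf B}_iM{\bf B}_i^*&0\\A_{i+1}^*&0&0\end{bmatrix},\qquad \nu_i(\tau)=\max\{0,\ n-i_-[N_i(\tau)]\},
$$
where ${\bf B}_0$ is empty and $A_{k+1}=0$. For every finite set of real numbers $\tau$ there is one $\widehat Y\in\LL$ such that, for all $\tau$ in the set,
\begin{equation}\label{sum}
n-i_-[\phi(\widehat Y)-\tau I_n]\leqslant\sum_{i=0}^k\nu_i(\tau)\leqslant(k+1)\min_{Y\in\LL}\big(n-i_-[\phi(Y)-\tau I_n]\big).
\end{equation}
In particular, given real numbers $\tau_j>\mu_{j+1}$, some $\widehat Y$ satisfies $\lambda_{(k+1)j+1}[\phi(\widehat Y)]<\tau_j$ whenever $(k+1)j<n$.
\end{theorem}

\pf Put ${\cal E}_i=\ker A_{i+1}^*$, $e_i=\dim{\cal E}_i$ and ${\cal F}_i=\Ran({\bf B}_i^*)$. These spaces increase with $i$, with ${\cal F}_0=0$ and ${\cal E}_k=\C^n$. We claim that
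\begin{equation}\label{flagL}
\LL=\{Y:\ Y^*{\cal E}_i\subseteq{\cal F}_i,\ i=0,\ldots,k\}.
\end{equation}
The inclusion $\subseteq$ is immediate. Conversely, a matrix $Y$ in the right side equals $\sum_{i=1}^k\Pi_iY$, where $\Pi_i$ is the orthogonal projector onto ${\cal E}_i\ominus{\cal E}_{i-1}$. The rows of $\Pi_iY$ are combinations of the rows of $B_1,\ldots,B_i$, and $\Ran(\Pi_i)\subseteq\Ran(A_l)$ for $l\leqslant i$. Hence $\Pi_iY\in\LL$.

On $\C^n\oplus\C^q$ consider the forms
$$
h_\tau(v,w)=v^*(D-\tau I_n)v+(C^*v+w)^*M(C^*v+w).
$$
They decrease as $\tau$ increases, and $h_\tau(v,Y^*v)=v^*[\phi(Y)-\tau I_n]v$. Put ${\cal K}_i={\cal E}_i\oplus{\cal F}_i$. The standard identity $i_-\left[\begin{smallmatrix}H&A\\A^*&0\end{smallmatrix}\right]=r(A)+i_-(E_AHE_A)$, stated in \cite[Lemma 3.3]{Tian}, gives
$$
n-i_-[N_i(\tau)]=e_i-i_-(h_\tau|_{{\cal K}_i}).
$$
For $Y\in\LL$, the graph of $Y^*$ over ${\cal E}_i$ lies in ${\cal K}_i$. Therefore $i_-[\phi(Y)-\tau I_n]\leqslant n-e_i+i_-(h_\tau|_{{\cal K}_i})$ for each $i$. This proves the second inequality in (\ref{sum}).

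For the first, start with ${\cal G}_0={\cal K}_0$. For $i=1,\ldots,k$, apply Lemma \ref{Lflag} with ${\cal V}={\cal K}_i$, ${\cal K}={\cal G}_{i-1}$ and $e=e_i$. We obtain a chain of subspaces ${\cal G}_i\subseteq{\cal K}_i$ of dimensions $e_i$, with $n-i_-(h_\tau|_{{\cal G}_k})\leqslant\sum_i\nu_i(\tau)$ for all the given $\tau$.

Choose a basis $(v_l,w_l)$ of ${\cal G}_k$ whose first $e_i$ members span ${\cal G}_i$, and a basis $b_l$ of $\C^n$ whose first $e_i$ members span ${\cal E}_i$. For small $\varepsilon>0$ the vectors $v_l+\varepsilon b_l$ form a basis of $\C^n$, and the first $e_i$ of them span ${\cal E}_i$. Define $\widehat Y$ by $\widehat Y^*(v_l+\varepsilon b_l)=w_l$. Then $\widehat Y\in\LL$ by (\ref{flagL}). The $h_\tau$-Gram matrix of the vectors $(v_l+\varepsilon b_l,w_l)$ is congruent to $\phi(\widehat Y)-\tau I_n$, and for small $\varepsilon$ it has at least $i_-(h_\tau|_{{\cal G}_k})$ negative eigenvalues. This proves (\ref{sum}).

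The last assertion follows because the minimum in (\ref{sum}) is at most $j$ when $\tau=\tau_j$. \epf

For $k=1$, the matrices $N_0(0)$ and $N_1(0)$ are, up to a zero border, the matrices $N_1$ and $N_3$ of \cite[Theorem 4.1]{Tian}. That theorem says that the minimum in (\ref{sum}) equals $\max\{\nu_0(\tau),\nu_1(\tau)\}$. Theorem \ref{Tind} says that, once this maximum is replaced by a sum, one $X$ serves any finite set of shifts.

\section{Residuals of linear matrix equations}

Let $s_1\geqslant s_2\geqslant\cdots$ denote singular values, padded with zeros. Theorem \ref{Tup}(b) with $M=I$ and $D=0$ gives the following result for an arbitrary linear matrix equation.

\begin{corollary}
For every $\LL$ and $C$ there is a $\widehat Y\in\LL$ with
$$
s_{\pi_j+1}(C-\widehat Y)\leqslant\inf_{Y\in\LL}s_{j+1}(C-Y),\qquad j=0,\ldots,n-1.
$$
In particular, the residual $C-\widehat Y$ has the least possible spectral norm, and its rank is at most $\pi_1$ times the least possible rank. For the equation $AXB=C$, one $\widehat X$ satisfies $s_{2l-1}(C-A\widehat XB)\leqslant\inf_Xs_l(C-AXB)$ for all $l$.
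\end{corollary}

The indices are optimal for every space of the form $\{[Y,0]:Y\in\LL\}$ with $n$ zero columns. Indeed, adding zero columns does not change $\pi_j$. Also, for the data of Theorem \ref{Tlow} and large $c$ we can write $D+cI_n=C_1C_1^*$, so that $\phi(Y)+cI_n=[Y+C,\,C_1][Y+C,\,C_1]^*$.

\section{Concluding remarks}

The loss incurred by using one point for all the inertia minimization problems of (\ref{phi}) is governed by the rank formula (\ref{pi}), which depends on $\LL$ alone. Replacing $\phi$ by $-\phi$ gives the corresponding results for concave functions and negative inertias. Two questions are not settled here.
\begin{enumerate}
\item[(i)] Does Theorem \ref{Tup}(a) hold for nonconvex $\phi$ on every $\LL$? Theorem \ref{Tind} covers nested spaces only.
\item[(ii)] Does a lexicographic minimizer of the eigenvalues, such as the strict spectral approximant of \cite{Zie}, always satisfy (\ref{eig})? Our $\widehat Y$ is constructed by successive barrier minimizations.
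\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Arv} W. Arveson, Interpolation problems in nest algebras, J. Funct. Anal. 20 (1975), 208--233.
\bibitem{GRSW} I. Gohberg, L. Rodman, T. Shalom, H.J. Woerdeman, Bounds for eigenvalues and singular values of matrix completions, Linear Multilinear Algebra 33 (1993), 233--249.
\bibitem{GG} P. Grover, K.K. Gupta, Properties of best approximations with respect to the Ky Fan $p$-$k$ norm, and the strict spectral approximant of a matrix, arXiv:2603.07498.
\bibitem{KLW} V. Kaftal, D. Larson, G. Weiss, Quasitriangular subalgebras of semifinite von Neumann algebras are closed, J. Funct. Anal. 107 (1992), 387--401.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976, Chapter II, \S6.
\bibitem{NP} V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.
\bibitem{OW} M.L. Overton, R.S. Womersley, Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices, Math. Programming 62 (1993), 321--357.
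\bibitem{Par} S. Parrott, On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem, J. Funct. Anal. 30 (1978), 311--328.
\bibitem{PY} V.V. Peller, N.J. Young, Superoptimal singular values and indices of matrix functions, Integral Equations Operator Theory 20 (1994), 350--363.
\bibitem{Pis} G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations I, Pacific J. Math. 155 (1992), 341--368.
\bibitem{RR} H. Radjavi, P. Rosenthal, Simultaneous Triangularization, Springer, 2000.
\bibitem{Tian} Y. Tian, Closed-form formulas for calculating the extremal ranks and inertias of a quadratic matrix-valued function and their applications, arXiv:1301.2567.
\bibitem{Woe} H.J. Woerdeman, Superoptimal completions of triangular matrices, Integral Equations Operator Theory 20 (1994), 491--501.
\bibitem{Won} W.M. Wonham, On pole assignment in multi-input controllable linear systems, IEEE Trans. Automat. Control 12 (1967), 660--665.
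\bibitem{Zie} K. Zi\k{e}tak, Strict approximation of matrices, SIAM J. Matrix Anal. Appl. 16 (1995), 232--234.
\end{thebibliography}

\end{document}
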